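# Multi-Task Offloading in Mobile Edge Computing Networks: The Value of Server-to-Server Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-hop mobile edge computing (MEC) networks can pass the intermediate results of a service directly from one server to the next. We ask how much this gains over *hub operation*, in which data moves between hosts only by way of the user. We consider requests that start and end at the same user, with tasks that can run on any node available to that user. For function chains on symmetric networks, the worst-case gain in throughput and cost is exactly $\gamma=3.591\ldots$, the root of $\gamma\ln\gamma=\gamma+1$, over all chain lengths, scaling factors and topologies. If reversing the traffic loses a factor of at most $\sigma$, the exact constant solves $\gamma_\sigma\ln\gamma_\sigma=\gamma_\sigma+\sigma$. The gain in delay is unbounded: in uncongested symmetric networks, its worst case is logarithmic in the range of data sizes. On undirected networks, the constant $\gamma$ extends to arbitrary task graphs, and it is also their exact flow-cut gap. For these networks we obtain a control algorithm that makes placement and routing decisions in polynomial time and supports a $1/\gamma$ fraction of the capacity region.

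## I. Introduction

Interactive applications such as augmented reality consist of several tasks, which a user equipment (UE) often cannot run by itself. Mobile edge computing (MEC) lets the UE offload them to servers at various distances. Cai, Llorca, Tulino and Molisch [1] model such an application as a chain of functions, each of which may shrink or expand its input. They give a throughput-optimal algorithm that can place every function at a different server.

There are two ways to connect tasks that run at different servers:

- *Server-to-server chaining:* each intermediate result is routed directly to the server that needs it, as in [1]–[3].
- *Hub operation:* the UE offloads blocks of tasks, each to a single server, and all data passing between blocks goes through the UE.

Hub operation needs only client-server offloading, but it appears wasteful. Offloading the functions one at a time can multiply the traffic by the length of the chain. Offloading them together can multiply it by the compression ratio of the chain. This paper determines how much of this waste is unavoidable.

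The two modes have been compared by experiment and simulation, for scientific workflows [4] and for serverless edge computing [5]. For one device and one cloud, conditions under which a chain is offloaded at most once appear in [6]. We know of no worst-case comparison on general networks.

A related line of work replaces chains by task graphs. The recent policy of Li et al. [7] is throughput-optimal, but it solves a placement problem in time exponential in the treewidth, and its fast variant is a heuristic. With symmetric link prices, that placement problem is a case of metric labeling, which has an $O(\log|\mathcal V|)$ approximation on a network with node set $\mathcal V$ [8], [9]. For computation on undirected networks with shared intermediate results, Vyavahare et al. [10] obtain a factor $O(D\log|\mathcal V|)$, where $D$ is the largest out-degree of a task, and constant factors for special graphs. These works allow several sources or task-specific hosts, and are more general than ours in that respect.

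We use two features of the model in [1]: results return to the requesting UE, and computation is a single resource that every function can use. Our contributions are the following.

- For chains, we show that hub operation loses a factor of at most $\gamma_\sigma$ in throughput and cost, where $\sigma$ measures the asymmetry of the network and $\gamma_1=3.591\ldots$. The constant is tight for every $\sigma$. The blocks are chosen without knowing the network, and no extra computation is needed.
- For arbitrary task graphs on undirected networks, we show that hub operation is within $\gamma_1$ of a cut-set bound, and that $\gamma_1$ is the exact flow-cut gap.
- For chains on uncongested symmetric networks, we find the worst-case delay penalty of hub operation. It is $\Theta(1+\log R/\log C)$ when the cost may grow by a factor $C\ge\gamma_1$ and the data sizes have range $R$.
- We give an online algorithm for arbitrary task graphs with polynomial-time placement. Its guarantee is $\gamma_1$ on undirected networks and $(1+\sigma)\gamma_1$ in general, independent of the sizes of the network and the service.

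The proofs borrow three ideas. Randomly shifted geometric thresholds, and with them the number $3.591$, come from search on a line and the minimum latency problem [11], [12]. Nested minimum cuts were used for two-processor task assignment by Stone [13]; see also [14]. The control algorithm uses the drift-plus-penalty method [15].

## II. System Model

### A. Network Model

The network has node set $\mathcal V$ and directed link set $\mathcal E$, and the reverse of every link is a link. We call the nodes and links *resources*. Time is slotted, and the channel state is i.i.d. across slots.

After observing the state, the controller chooses an action, such as the resource levels, associations and transmit powers of [1]. The action offers capacity $\mu_r(t)$ on each resource $r$, at total cost $h(t)\in[0,h_{\max}]$. Action sets are compact, and capacities and costs are continuous in the action. Capacities are bounded by a square-integrable function of the state.

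A *load* $\ell=(z,y)\ge0$ lists the work $z_v$ at each node and the traffic $y_{ij}$ on each link. Let $H(\ell)$ be the infimum of the mean cost over stationary randomized rules with $\mathbb E\,\mu\ge\ell$, with $H(\ell)=\infty$ if there is no such rule. We replace $H$ by its lower semicontinuous hull if necessary. The function $H$ is convex and nondecreasing.

Write $y^{\leftarrow}_{ij}=y_{ji}$ for the reversed traffic and $\bar y=y+y^{\leftarrow}$ for the two-way traffic. The network has *asymmetry* $\sigma\ge1$ if

$$H(z,y^{\leftarrow}/\sigma)\le H(z,y)\quad\text{for all }(z,y).\tag{1}$$

We distinguish three special cases:

- The network is *symmetric* if (1) holds with $\sigma=1$. Full-duplex links with the same resources and costs in both directions are an example. Unequal uplink and downlink power budgets generally require $\sigma>1$.
- It is *undirected* if $H$ depends on $y$ only through $\bar y$, as when both directions of a link share one capacity.
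- It is *uncongested* if the cost is linear in the load, arrivals are bounded, and capacities are so large that no request waits.

### B. Service Model

Requests of type $k$ arrive at a UE $u_k$. Arrivals are i.i.d. across slots, with mean $\lambda_k$ and finite variance. As in [1], flows are divisible. Each type is confined to a connected subnetwork that is closed under link reversal, for example its own UE and the servers. We drop the index $k$ when discussing one type.

A service has a set $\mathcal T$ of tasks. Task $i$ needs work $w_i>0$ and is executed once, at any node of the subnetwork. An additional vertex $o$ represents the application and is fixed at the UE.

Each *data item* has a positive size, one producer, and one or more consumers, all in $\mathcal T\cup\{o\}$. These are its *endpoints*. Dependencies among tasks are acyclic, and every task is connected to $o$ through items. For $U\subseteq\mathcal T$, let $w(U)$ be its total work, and let $\operatorname{cut}(U)$ be the total size of the items with endpoints both inside and outside $U$. Put $W=w(\mathcal T)$.

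A *chain* has functions $1,\dots,n$ and streams $0,\dots,n$, of sizes $S_0,\dots,S_n$. Function $m$ turns stream $m-1$ into stream $m$. The UE supplies stream $0$ and receives stream $n$. In terms of the scaling factors and workloads of [1], $S_m=\xi^{(m)}S_{m-1}$ and $w_m=r^{(m)}S_{m-1}$. The *range* of the chain is

$$R=\frac{\max\{S_0,S_n\}}{\min_m S_m}.$$

### C. Execution Plans

A *plan* $P$ gives each task a host, and routes each item from the host of its producer to the hosts of its consumers. Its load per request is $\ell(P)$.

A *hub plan* partitions the tasks into *blocks*. Each block has one host, a simple path from the UE to that host, and a simple path back. An item with endpoints inside and outside a block travels on the first path if it is produced outside, and on the second if it is produced inside. Nothing else is transmitted.

Servers still relay packets under a hub plan, and a host may store the internal data of a block while it waits for inputs. For a chain we may assume that blocks consist of consecutive functions, since splitting a block into its consecutive runs does not change the load.

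### D. Problem Formulation

Let $\mathcal L_k$ be the set of loads that dominate a convex combination of plan loads of type $k$. The minimum cost and the capacity region are

$$h^\star(\lambda)=\inf\Big\{H\Big(\sum_k\lambda_k\ell_k\Big):\ell_k\in\mathcal L_k\Big\},\qquad \Lambda=\{\lambda:h^\star(\lambda)<\infty\}.\tag{2}$$

This is the usual characterization by time averages, written in terms of plans; see [1, Theorem 1] and [7, Theorem 1]. Restricting to hub plans defines $\mathcal L_k^{\rm hub}$, $h^{\rm hub}$ and $\Lambda^{\rm hub}$.

The average delay is the mean number of unfinished requests divided by the total arrival rate. For chains with $S_0=1$, this is the input-weighted delay of [1]. Every link traversal and every task execution takes at least one slot.

Our goal is to compare hub operation with unrestricted operation in capacity, cost and delay.

*Remark 1:* The freedom to run any task at any node is essential. If a chain must alternate between two adjacent servers far from the UE, the loss of hub operation grows linearly with its length.

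## III. Capacity Region and Cost of Hub Operation

Define

$$\gamma_\sigma=\min_{b>1}\frac{b+\sigma}{\ln b},\qquad \gamma=\gamma_1=3.591\ldots\tag{3}$$

The minimizer solves $b\ln b=b+\sigma$, so it equals $\gamma_\sigma$. As $\sigma$ grows, $\gamma_\sigma\sim\sigma/\ln\sigma$.

### A. Function Chains

**Theorem 1:** Fix a chain and $b>1$. There is a random partition of the chain into at most $1+2\lceil\log_bR\rceil$ blocks, depending only on $b$ and the stream sizes, with the following property. For every network and every plan with load $(z,y)$, the blocks can be given random hosts and paths so that the resulting hub plan has mean load $(z',y')$ satisfying

$$z'=z,\qquad y'\le\frac{b\,y+y^{\leftarrow}}{\ln b}.\tag{4}$$

The hub plan makes at most $1+2\lceil\log_bR\rceil$ times as many link traversals as the original plan.

Consequently, if all services are chains and the network has asymmetry $\sigma$, then

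$$h^{\rm hub}(\lambda/\gamma_\sigma)\le h^\star(\lambda),\qquad \Lambda\subseteq\gamma_\sigma\Lambda^{\rm hub}.\tag{5}$$

*Proof:* See Appendix A. ∎

Roughly, the data returns to the UE each time its size has changed by another factor of $b$. By (4), only the links pay for this. Hub operation matches the full throughput and cost of chaining if the links are made $\gamma_\sigma$ times faster at unchanged cost. In an uncongested network, (5) reads $h^{\rm hub}(\lambda)\le\gamma_\sigma h^\star(\lambda)$.

### B. Task Graphs and the Cut-Set Bound

Let $F$ be the least concave nondecreasing function on $[0,\infty)$ such that $F(\operatorname{cut}(U))\ge w(U)$ for all $U\subseteq\mathcal T$. Thus $F(s)$ is the most work that can be offloaded, on average, with traffic $s$.

For a node set $N$, let $z(N)$ be its work and $y(\partial N)$ the total traffic entering or leaving it. Every plan satisfies

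$$z(\mathcal V)=W,\qquad z(N)\le F\big(y(\partial N)\big)\quad\text{for all }N\not\ni u.\tag{6}$$

Indeed, if $U$ is the set of tasks hosted in $N$, then $z(N)=w(U)$ and $y(\partial N)\ge\operatorname{cut}(U)$. Since $F$ is concave, mixtures of plans also satisfy (6).

Let $\mathcal L^{\rm cut}$ be the set of loads that dominate a solution of (6) supported on the subnetwork of the service. Using these sets in (2) defines the cut-set bounds $h^{\rm cut}\le h^\star$ and $\Lambda^{\rm cut}\supseteq\Lambda$.

**Proposition 1:** For every service, one can compute in polynomial time sets $\emptyset=U_0\subset\dots\subset U_K=\mathcal T$ with the following property. There is a random partition of $\mathcal T$ into blocks of the form $U_j\setminus U_i$, depending only on the service, such that for every network, all node prices $c\ge0$, all link prices $d_{ij}=d_{ji}\ge0$, and all $(z,y)\in\mathcal L^{\rm cut}$,

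$$\mathbb E\sum_{\text{blocks }B}\min_v\big[c_v\,w(B)+\operatorname{dist}(v)\operatorname{cut}(B)\big]\le c\cdot z+\gamma\,d\cdot y.\tag{7}$$

Here $v$ ranges over the subnetwork, and $\operatorname{dist}(v)$ is its distance from the UE under $d$.

The sum in (7) is the price of the cheapest hub plan with the given blocks. Duality turns this into a statement about loads. In the rest of the paper,

$$\Gamma=\begin{cases}\gamma&\text{for an undirected network,}\\(1+\sigma)\gamma&\text{for any other network with asymmetry }\sigma.\end{cases}$$

**Theorem 2:** For every service and every $(z,y)\in\mathcal L^{\rm cut}$, the blocks of Proposition 1 can be given random hosts and paths so that the mean load satisfies $z'\le z$ and $\bar y'\le\gamma\bar y$. Consequently, for arbitrary services,

$$h^{\rm hub}(\lambda/\Gamma)\le h^{\rm cut}(\lambda)\le h^\star(\lambda),\qquad \Lambda^{\rm hub}\subseteq\Lambda\subseteq\Lambda^{\rm cut}\subseteq\Gamma\Lambda^{\rm hub}.\tag{8}$$

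*Proof:* See Appendix B, which also proves Proposition 1. ∎

### C. Tightness

**Theorem 3:**

1. Let $\sigma\ge1$ and $\beta<\gamma_\sigma$. There are a chain and a line network with asymmetry $\sigma$ such that $\Lambda\not\subseteq\beta\Lambda^{\rm hub}$. There is also an uncongested example with $h^{\rm hub}(\lambda)>\beta h^\star(\lambda)$. For $\sigma=1$, the capacity example is undirected; with two chains it can instead use full-duplex links of equal capacity in both directions.
2. Let $\beta<\gamma$. There are a chain and an undirected star network such that $\Lambda^{\rm cut}\not\subseteq\beta\Lambda$.

*Proof:* See Appendix C. ∎

On undirected networks, therefore, each of the inclusions $\Lambda^{\rm hub}\subseteq\Lambda\subseteq\Lambda^{\rm cut}$ can lose a factor arbitrarily close to $\gamma$, while the two together never lose more. We do not claim that the factor $(1+\sigma)\gamma$ for task graphs on other networks is tight.

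### D. Cost-Delay Tradeoff

A small intermediate result is cheap to return to the UE, but it still takes one slot per hop. For this reason the delay penalty is not bounded by a constant.

**Theorem 4:** Consider one chain on an uncongested symmetric network, and let $C\ge\gamma$.

1. Every mixture of plans can be replaced by a mixture of hub plans with at most $C$ times its cost and at most $1+2\lceil\ln R/\ln C\rceil$ times its delay.
2. For every $n\ge1$ there are an instance with $R=(8C)^n$ and a plan $P$ with the following property. Every mixture of hub plans with at most $C$ times the cost of $P$ has at least $\ln R/(12\ln 8C)$ times the delay of $P$.

*Proof:* See Appendix C. ∎

## IV. MEC Network Control for Task Graphs

Exact optimization for task graphs remains hard in our model, even though no task is tied to a particular node.

**Proposition 2:** Unless P = NP, finding a minimum-cost plan has no polynomial-time approximation scheme, even on an uncongested symmetric network with one UE and three servers.

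*Proof:* See Appendix E. ∎

We now turn Proposition 1 into an online algorithm that needs neither the arrival rates nor the channel statistics.

### A. Queueing System

For each hub plan $P$, list its link traversals and task executions in an order that respects the dependencies. A request performs these operations one at a time; a similar serialization is used in [16]. Operation $j$ consumes $\alpha_{P,j}>0$ units of resource $r(P,j)$ per request.

Let $Q_{P,j}(t)$ be the amount of requests assigned to $P$ whose next operation is $j$. Queues start empty, and the queue after the last operation is zero. Define the price of resource $r$ by

$$p_r(t)=\max_{(P,j):\,r(P,j)=r}\frac{[Q_{P,j}(t)-Q_{P,j+1}(t)]^+}{\alpha_{P,j}},\tag{9}$$

with $p_r(t)=0$ if no operation uses $r$. Telescoping along the plan gives

$$Q_{P,j}(t)\le p(t)\cdot\ell(P)\quad\text{for all }P,j.\tag{10}$$

Plans are selected by resource prices, as in [3], [7]. Here the prices come from the physical queues, so (10) bounds the physical backlog directly.

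### B. Hub Control Algorithm

Fix a parameter $V\ge1$. In every slot, the algorithm makes three decisions.

*1) Offloading Decision:* For each request type:

- Set $c_v=p_v(t)$ and $d_{ij}=\max\{p_{ij}(t),p_{ji}(t)\}$, and compute shortest paths from the UE.
- For $0\le i<j\le K$, give the arc $(i,j)$ the weight
$$\min_v\big[c_v\,w(U_j\setminus U_i)+\operatorname{dist}(v)\operatorname{cut}(U_j\setminus U_i)\big].$$
- Find a lightest path from $0$ to $K$. Its arcs and their minimizing nodes define a hub plan. Assign the new arrivals to this plan.

*2) Resource Allocation Decision:* Choose the action that minimizes $Vh(t)-p(t)\cdot\mu(t)$. For the physical layer of [1], this is the per-node problem solved there.

*3) Scheduling Decision:* Each resource $r$ with $p_r(t)>0$ selects a maximizer $(P,j)$ in (9), and advances up to $\mu_r(t)/\alpha_{P,j}$ of its requests.

The offloading decision takes one shortest-path computation and $O(|\mathcal T|^2|\mathcal V|)$ further operations per type. Only nonempty queues are stored, and only polynomially many change in a slot. The logarithm of the number of possible queues is polynomial, so one heap per resource maintains (9) in polynomial time per slot.

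### C. Performance Analysis

**Theorem 5:** Suppose that every resource can offer positive mean capacity, and that $(1+\epsilon)\Gamma\lambda\in\Lambda$ for some $\epsilon>0$. For arbitrary services, the algorithm has average cost at most

$$h^\star(\Gamma\lambda)+B_0/V$$

and average delay $O(V)$. The constant $B_0$ depends neither on $V$ nor on the number of plans.

*Proof:* See Appendix D. ∎

*Remark 2:* The constant in our delay bound grows with the number of possible queues, which may be exponential. We do not prove a polynomial bound on this constant or on storage. Also, unlike the algorithm of [1], each UE needs the prices of its whole subnetwork.

## V. Numerical Examples

The following values are evaluated from the formulas above.

| Asymmetry $\sigma$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Worst-case gain $\gamma_\sigma$ for chains | 3.59 | 4.32 | 6.14 | 8.64 | 23.28 |

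Next, take the symmetric line of Appendix C with ten functions, each of which halves its input. Computation costs are negligible in the plans below.

| Plan | Communication cost | Link traversals |
|---|---|---|
| Server-to-server chaining | 12 | 20 |
| Hub, one block | 1025 | 20 |
| Hub, one function per block | 30 | 110 |
| Hub, two functions per block | 25 | 60 |

Chaining is about 85 times cheaper than offloading the service as a single task. Hub operation with suitable blocks reduces this ratio to about two, at the price of three times as many traversals.

## VI. Conclusions

We determined the worst-case value of server-to-server chaining when requests return to their source and hosts are interchangeable. For chains on symmetric networks, it is a factor of $3.591\ldots$ in throughput and cost, while the gain in uncongested delay can be logarithmic in the range of data sizes. On undirected networks the same constant governs arbitrary task graphs, and it yields an online algorithm with polynomial-time placement. The exact constant for task graphs on directed networks remains open.

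## Appendix A: Proof of Theorem 1

Draw $\theta$ uniformly from $[0,1)$, and let $\mathcal G=\{b^{j+\theta}:j\in\mathbb Z\}$ be the set of *thresholds*. For $x>0$,

$$\mathbb E\sum_{s\in\mathcal G,\ s<x}s=\int_{-\infty}^{\log_bx}b^t\,dt=\frac{x}{\ln b}.\tag{11}$$

*Partition.* Let $S_{\min}=\min_mS_m$, and let $s_0$ be the smallest threshold that is at least $S_{\min}$. For a threshold $s\ge s_0$, let $f(s)$ and $g(s)$ be the first and last indices $m$ with $S_m\le s$. Write $(i,j]$ for the block of functions $i+1,\dots,j$. It receives stream $i$ and returns stream $j$.

Use the nonempty blocks among the following:

- the *middle* block $(f(s_0),g(s_0)]$;
- the *left* blocks $(f(bs),f(s)]$, for thresholds $s\ge s_0$;
- the *right* blocks $(g(s),g(bs)]$, for thresholds $s\ge s_0$.

These partition the chain, because $f(s)=0$ and $g(s)=n$ for large $s$. A left block is nonempty only if $S_{\min}\le s<S_0$, and a right block only if $S_{\min}\le s<S_n$. Hence there are at most $\lceil\log_bR\rceil$ of each kind.

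*Hosts.* Suppose the given plan hosts function $m$ at $v_m$, and put $v_0=v_{n+1}=u$. Let $P_l$ be the route of stream $l$, from $v_l$ to $v_{l+1}$. For each block $B$, pick $m\in B$ with probability $w_m/w(B)$, and host the whole block at $v_m$. Then $z'=z$.

*Paths.* Consider a block hosted at $v_m$.

- A left block with threshold $s$ goes out along $P_0,\dots,P_{m-1}$, carrying at most $bs$. It returns along the reverse route, carrying at most $s$. Every index $l$ used satisfies $l<f(s)$, so $S_l>s$ and $l<f(s_0)$.
- A right block with threshold $s$ goes out along the reverse of $P_m,\dots,P_n$, carrying at most $s$. It returns along $P_m,\dots,P_n$, carrying at most $bs$. Every index used satisfies $l>g(s)$, so $S_l>s$ and $l>g(s_0)$.
- The middle block goes out along $P_0,\dots,P_{m-1}$ and returns along $P_m,\dots,P_n$. It carries at most $s_0=b\,(s_0/b)$. We charge it to the threshold $s_0/b$, which is below every $S_l$ and belongs to no other block.

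No index $l$ is used by both a left and a right block. The total carried along $P_l$ is therefore at most $b\sum_{s\in\mathcal G,\,s<S_l}s$ in the forward direction, and at most $\sum_{s\in\mathcal G,\,s<S_l}s$ in reverse. By (11), the means of these bounds are $bS_l/\ln b$ and $S_l/\ln b$. Summing over $l$ gives (4).

Each $P_l$ is traversed at most $1+2\lceil\log_bR\rceil$ times, which gives the bound on traversals. Erasing loops makes the paths simple and preserves both bounds.

*Cost and capacity.* Inequality (4) is linear, so it holds for mixtures of plans and for sums over types. Take $b=\gamma_\sigma$. Then

$$\frac{y'}{\gamma_\sigma}\le\frac{b}{b+\sigma}\,y+\frac{\sigma}{b+\sigma}\cdot\frac{y^{\leftarrow}}{\sigma}.$$

Convexity, monotonicity and (1) give $H(z'/\gamma_\sigma,y'/\gamma_\sigma)\le H(z,y'/\gamma_\sigma)\le H(z,y)$. This proves (5). ∎

## Appendix B: Proof of Proposition 1 and Theorem 2

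*Nested sets.* The function $F$ is piecewise linear. Let $0=\kappa_0<\dots<\kappa_K$ be the abscissae of its vertices. Each vertex equals $(\operatorname{cut}(U_j),w(U_j))$ for some set $U_j$. We have $U_0=\emptyset$ and $F(0)=0$, because nonempty sets have positive cuts. We have $U_K=\mathcal T$, because all works are positive.

Each $U_j$ minimizes $\operatorname{cut}(U)-t_jw(U)$, for some $0<t_0<\dots<t_K$. Suppose $U$ and $U'$ are minimizers for parameters $t<t'$. Compare $U$ with $U\cap U'$, and $U'$ with $U\cup U'$. Since the cut function is submodular,

$$0\le\operatorname{cut}(U)+\operatorname{cut}(U')-\operatorname{cut}(U\cap U')-\operatorname{cut}(U\cup U')\le(t-t')\,w(U\setminus U').$$

Thus $U\subseteq U'$. The sets $U_j$ are therefore nested, and $K\le|\mathcal T|$.

To compute them, start from $\emptyset$ and $\mathcal T$. Given two known vertices, find the smallest minimizer for the value of $t$ at which they tie. This either yields a vertex between them or shows that they are adjacent. In total, $O(|\mathcal T|)$ submodular minimizations suffice.

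*Partition.* Put $b=\gamma$ and draw $\mathcal G$ as in Appendix A. Independently, draw $\omega$ uniformly from $(0,1)$. For $\kappa_j\le s<\kappa_{j+1}$, define

$$U(s)=\begin{cases}U_{j+1}&\text{if }s\ge\kappa_j+\omega(\kappa_{j+1}-\kappa_j),\\U_j&\text{otherwise,}\end{cases}$$

and put $U(s)=\mathcal T$ for $s\ge\kappa_K$. The set $U(s)$ increases with $s$ and is empty for small $s$. Moreover,

$$\mathbb E_\omega\,w(U(s))=F(s),\qquad \mathbb E_\omega\operatorname{cut}(U(s))\le s.\tag{12}$$

The blocks are the nonempty sets $B(s)=U(bs)\setminus U(s)$, for $s\in\mathcal G$. An item that is cut by $B(s)$ is cut by $U(bs)$ or by $U(s)$. Hence

$$\mathbb E_\omega\operatorname{cut}(B(s))\le(b+1)s.\tag{13}$$

*Hosts.* Fix prices $c$ and $d$. It suffices to prove (7) for loads $(z,y)$ that satisfy (6). For $x\ge0$, let

$$N(x)=\{v:\operatorname{dist}(v)>x\},\qquad \varphi(x)=\min_{0\le x'\le x}y\big(\partial N(x')\big).$$

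The function $\varphi$ is a nonincreasing, right-continuous step function that eventually vanishes. Since $d$ is symmetric,

$$\int_0^\infty\varphi(x)\,dx\le\sum_{(i,j)}y_{ij}\,|\operatorname{dist}(i)-\operatorname{dist}(j)|\le d\cdot y.\tag{14}$$

Since $N(x)\subseteq N(x')$ for $x'\le x$, condition (6) gives

$$z(N(x))\le F(\varphi(x)).\tag{15}$$

Define the radius $\rho(s)=\min\{x\ge0:\varphi(x)\le s\}$, so that $\rho(s)>x$ exactly when $s<\varphi(x)$. Host $B(s)$ at a node of least price within distance $\rho(s)$ of the UE.

*Communication price.* By (13), (11) and (14), the mean communication price is at most

$$(b+1)\,\mathbb E\sum_{s\in\mathcal G}s\rho(s)=(b+1)\int_0^\infty\mathbb E\!\!\sum_{s\in\mathcal G,\ s<\varphi(x)}\!\!s\ dx=\frac{b+1}{\ln b}\int_0^\infty\varphi(x)\,dx\le\gamma\,d\cdot y.$$

*Computation price.* We claim that, for all $x\ge0$,

$$\mathbb E\sum_{s\in\mathcal G:\ \rho(s)>x}w(B(s))\ge z(N(x)).\tag{16}$$

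If $\varphi(x)=0$, the right side is zero by (15). Otherwise, the blocks in the sum have union $U(s^+)$, where $s^+$ is the smallest threshold that is at least $\varphi(x)$. Given $\mathcal G$, their mean work is $F(s^+)\ge F(\varphi(x))$ by (12). Now (15) gives (16).

Let $\underline c(x)$ be the least node price within distance $x$ of the UE. This function is nonincreasing. Consider the mean distribution of block work over radii, and the distribution of $z$ over distances. Both have total mass $W$, and by (16) the first stochastically dominates the second. Therefore

$$\mathbb E\sum_{s\in\mathcal G}w(B(s))\,\underline c(\rho(s))\le\sum_vz_v\,\underline c(\operatorname{dist}(v))\le c\cdot z.$$

Adding the two prices proves Proposition 1.

*From prices to loads.* Keep the distribution of the partition fixed. Consider all vectors that dominate the mean of $(z',\bar y')$ for some randomized choice of hosts and paths, with two-way traffic indexed by unordered pairs of nodes. These vectors form an upward-closed polyhedron.

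If $(z,\gamma\bar y)$ lay outside this polyhedron, a nonnegative vector $(c,d)$ would strictly separate it. Every choice of hosts and paths would then have mean price greater than $c\cdot z+\gamma\,d\cdot y$, contradicting (7). This proves the first claim of Theorem 2.

Finally, for any loads,

$$z'\le z\ \text{ and }\ \bar y'\le\gamma\bar y\quad\Longrightarrow\quad H(z'/\Gamma,y'/\Gamma)\le H(z,y).\tag{17}$$

For an undirected network, this follows from monotonicity and $H(z,y)=H(z,\bar y/2)$. Otherwise, $y'/\Gamma\le(y+y^{\leftarrow})/(1+\sigma)$. The right side is a convex combination of $y$ and $y^{\leftarrow}/\sigma$, so (1) applies. Summing the first claim over types and using (17) gives (8). ∎

## Appendix C: Proof of Theorems 3 and 4

*The instance.* Fix $a>1$, an integer $n\ge1$, and a large number $L\ge n$. The chain has $S_j=a^{-j}$ and $w_j=L^{2j}$, so $R=a^n$.

The network is a line with nodes $0,\dots,n$, and the UE is node $0$. Put $x_0=0$ and $x_j=a^j$ for $j\ge1$. Node $j$ has price $L^{-2j-1}$. Link $(j-1,j)$ has price $x_j-x_{j-1}$, and its reverse has $\sigma$ times that price.

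The *direct plan* runs function $j$ at node $j$ and then returns the output. Its price is

$$\Pi=\frac nL+\sum_{j=1}^nS_{j-1}(x_j-x_{j-1})+\sigma S_nx_n\le2+\sigma+n(a-1).\tag{18}$$

Call a hub plan *regular* if every function $j$ is hosted at a node of index at least $j$. An irregular plan has price at least $L$.

Let a regular plan have blocks $(j_{i-1},j_i]$ of lengths $n_i$, for $i=1,\dots,q$. Block $i$ is hosted at a node of index at least $j_i$. By (3), the price of the plan is at least

$$\sum_{i=1}^qx_{j_i}\big(S_{j_{i-1}}+\sigma S_{j_i}\big)=\sum_{i=1}^q(a^{n_i}+\sigma)\ge\gamma_\sigma\,n\ln a.\tag{19}$$

For large $L$, every hub plan thus has price at least $\gamma_\sigma n\ln a$. Given $\beta<\gamma_\sigma$, choose $a$ close to $1$, then $n$ large, and then $L$ large. By (18), every hub plan then has price greater than $\beta\Pi$.

*Theorem 3, part 1.* For the cost example, use the prices as linear costs, with large equal link capacities. Condition (1) holds, and $h^{\rm hub}(\lambda)>\beta\Pi\lambda\ge\beta h^\star(\lambda)$ for $\lambda>0$.

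For the capacity example, set all costs to zero. Give node $j\ge1$ capacity $w_j$, and give node $0$ none. Let the two directions of each link share time, subject to

$$y_{j-1,j}+\sigma y_{j,j-1}\le S_{j-1}+\sigma S_n.$$

This network has asymmetry $\sigma$, and it is undirected when $\sigma=1$. The direct plan is feasible at rate $1$. Every feasible load has price at most $\Pi$, so every rate in $\Lambda^{\rm hub}$ is less than $1/\beta$.

For the full-duplex example, take $\sigma=1$ and add a second chain, with the sizes and works in reverse order. Double the node capacities, and give each direction of the $j$-th link capacity $S_{j-1}+S_n$. The direct plan and its reversal support the rates $(1,1)$. Every feasible load has price at most $2\Pi$, and every hub plan of either chain has price greater than $\beta\Pi$. Hence $(1,1)\notin\beta\Lambda^{\rm hub}$.

*Theorem 3, part 2.* Take $\sigma=1$. Replace the line by an undirected star centered at node $0$, in which the link to node $j$ has price $x_j$. Let

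$$A_j=\operatorname{cut}(\{j,\dots,n\})=S_{j-1}+S_n,\qquad A_{n+1}=0.$$

Give the link to node $j$ capacity $Y_j=A_j-A_{j+1}>0$. Node $j\ge1$ has capacity $w_j$, and node $0$ has none.

For large $L$, the ratio $w_j/Y_j$ increases with $j$. The fractional knapsack bound then applies to every set $N$ of leaves: $\sum_{j\in N}w_j$ is at most the linear interpolation of the points $(A_j,w(\{j,\dots,n\}))$, evaluated at $\sum_{j\in N}Y_j$. This interpolation lies below $F$ by concavity. So the load that fills all capacities satisfies (6), and $1\in\Lambda^{\rm cut}$.

Summation by parts gives $\sum_jx_jY_j=\sum_j(x_j-x_{j-1})A_j$, so every feasible load again has price at most $\Pi$. In a star, every transfer between distinct hosts passes through the UE. The load of every plan therefore dominates that of a hub plan, and (19) still applies. Thus every rate in $\Lambda$ is less than $1/\beta$.

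*Theorem 4, part 1.* Apply Theorem 1 with $b=C$. Since $C\ge\gamma$, we have $(C+1)/\ln C\le C$, so the cost grows by a factor of at most $C$. The delay of a plan is its number of link traversals plus $n$. The bound on traversals gives the claim.

*Theorem 4, part 2.* Use the line with linear costs, $\sigma=1$, $a=8C$ and $L\ge a^2n$. The direct plan has delay $3n$, and $\Pi\le2na$ by (18).

For a regular hub plan, let $q$ be its number of blocks. For an irregular plan, put $q=0$. We have $a^m\ge a^2m/2$ for integers $m\ge2$, and at least $n-q$ functions of a regular plan lie in blocks of length two or more. By (19) and the choice of $L$, every hub plan has price at least $a^2(n-q)/2$.

A mixture with mean price at most $C\Pi$ therefore satisfies

$$n-\mathbb E\,q\le4Cn/a=n/2.$$

A regular plan makes at least $2\sum_ij_i\ge q^2$ successive link traversals. So the mean delay is at least $\mathbb E\,q^2\ge n^2/4$. This is $n/12$ times the delay of the direct plan, and $n=\ln R/\ln 8C$. ∎

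## Appendix D: Proof of Theorem 5

For prices $p\ge0$, let $\Psi(p)=\mathbb E\min[Vh-p\cdot\mu]$. The minimum is over actions, and the mean is over the channel state. Comparison with stationary rules gives

$$\Psi(p)+p\cdot\ell\le VH(\ell)\quad\text{for every load }\ell.\tag{20}$$

*Price of the selected plans.* Let $P_k$ be the plan selected for type $k$ at prices $p$, and let $\pi_k=p\cdot\ell(P_k)$. We claim that, for every rate vector $\nu$,

$$\Psi(p)+\sum_k\nu_k\pi_k\le Vh^\star(\Gamma\nu).\tag{21}$$

Take any $(z,y)=\sum_k\Gamma\nu_k\ell_k$ with $\ell_k\in\mathcal L_k$. The prices $(c,d)$ of the offloading decision dominate $p$. Under $(c,d)$, the selected plan costs no more than the mean in (7). Therefore

$$\Gamma\sum_k\nu_k\pi_k\le c\cdot z+\gamma\,d\cdot y=p\cdot(z,\gamma\hat y),$$

where $\hat y$ puts the whole two-way traffic of each link on the direction with the higher price. By (17), $H(z/\Gamma,\gamma\hat y/\Gamma)\le H(z,y)$. Apply (20) to this load, and take the infimum over the $\ell_k$. This gives (21).

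*Drift.* Each queue satisfies $Q(t+1)\le[Q(t)-\text{out}]^++\text{in}$, where "in" and "out" are its planned inflow and outflow. Let $\alpha_{\min}$ be the smallest item size or task work. The total planned inflow and the total planned outflow are each at most $\sum_r\mu_r(t)/\alpha_{\min}$ plus the total arrivals. Let $B_0$ bound the second moment of this quantity over all actions.

Let $\Delta(t)$ be the one-slot change of $\frac12\sum_{P,j}Q_{P,j}^2$. Squaring the queue inequality, and using the scheduling rule and (10), gives

$$\begin{aligned}\mathbb E[\Delta(t)+Vh(t)\mid Q(t)]&\le B_0+\Psi(p(t))+\sum_k\lambda_kQ_{P_k,1}(t)\\&\le B_0+\Psi(p(t))+\sum_k\lambda_k\pi_k.\end{aligned}\tag{22}$$

*Cost.* By (21) with $\nu=\lambda$, the right side of (22) is at most $B_0+Vh^\star(\Gamma\lambda)$. Averaging over time proves the cost bound.

*Delay.* Every resource can offer positive mean capacity, so time sharing gives $H(\eta\mathbf 1)\le h_{\max}$ for some $\eta>0$. From (20), and from (21) with $\nu=(1+\epsilon)\lambda$,

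$$\Psi(p)\le Vh_{\max}-\eta\sum_rp_r,\qquad \Psi(p)+(1+\epsilon)\sum_k\lambda_k\pi_k\le Vh_{\max}.$$

Combine these with weights $\epsilon/(1+\epsilon)$ and $1/(1+\epsilon)$, and substitute in (22). Averaging over time gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_r\mathbb E\,p_r(t)\le\frac{(1+\epsilon)(B_0+Vh_{\max})}{\epsilon\eta}.$$

There are finitely many hub plans. By (10), the total backlog is at most a constant times $\sum_rp_r(t)$. The average delay is therefore $O(V)$. ∎

## Appendix E: Proof of Proposition 2

We use two facts from [17] about the minimum weight OPT of an edge set that separates three terminals of a graph from one another. This problem has no polynomial-time approximation scheme unless P = NP. Also, a number $M$ with $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$ can be computed in polynomial time. We may assume that the graph is connected.

Make each vertex a task. Make each edge an item whose size is its weight, and orient the edges acyclically. Each terminal also receives an item of size $12M$ from the UE. The three terminals have works $3M$, $8M$ and $24M$. For the moment, give the other tasks zero work.

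The network is complete. Links between servers have price $2$, and the links between the UE and servers $1,2,3$ have prices $2,3,4$. These prices satisfy the triangle inequality. The servers have computation prices $3,1,0$, and the UE has price $100$.

The cost of the input and execution of each terminal, in units of $M$, is as follows.

| | UE | Server 1 | Server 2 | Server 3 |
|---|---|---|---|---|
| Terminal 1 | 300 | 33 | 39 | 48 |
| Terminal 2 | 800 | 48 | 44 | 48 |
| Terminal 3 | 2400 | 96 | 60 | 48 |

Placing each terminal $i$ at server $i$ costs $125M$. Any other placement of the terminals costs at least $129M$.

When the terminals are placed correctly, moving all tasks from the UE to server 1 does not increase the cost. The remaining cost, under shortest-path routing, is then twice the weight of a three-terminal cut. So the optimum is $125M+2\,\mathrm{OPT}\le127M$.

For small $\delta>0$, a plan within a factor $1+\delta$ of the optimum must therefore place the terminals correctly, and it yields a cut of weight $(1+O(\delta))\,\mathrm{OPT}$. Finally, give each nonterminal task work $\delta M/(100|\mathcal T|)$. This changes the cost of every plan by at most $\delta M$, so the conclusion is unchanged. ∎
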